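\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\ch}{\rightsquigarrow}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\comp}{comp}

\begin{document}

\title{Generic Finiteness and Contraction of Attracting Patterns in Differential Inclusions on Tori of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the long-time behavior of the reachable sets of a typical differential inclusion on a flat torus of any dimension. Fix $\rho>0$ and $2\le s<3$, and let $\B$ be the unit ball. For an open and dense set of $C^s$ vector fields $f$, the inclusion $\dot z\in f(z)+\rho\B$ has finitely many chain classes and is controllable in the interior of each. From an open and dense set of initial sets, its reachable sets converge exponentially to one of finitely many invariant patterns, and near each of these patterns the evolution contracts the Hausdorff metric. This structure persists under $C^1$ perturbations, and it can be produced from any $f$ by slightly changing the speed along its orbits. The same structure is open and dense among inclusions generated by compact families of $C^k$ fields, in the Hausdorff topology on families, for every $1\le k\le\infty$. The proof makes the size of the uncertainty a monotone function of the recurrent set and takes the greatest fixed point. For geometrically periodic systems with a trapping region, the result gives finitely many exponentially stable periodic funnels after an arbitrarily small full-dimensional perturbation, without any Lyapunov hypothesis.
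\end{abstract}

\section{Introduction}

A rhythmic motion subject to bounded uncertainty does not follow one orbit. It fills a tube, and the natural object of study is the funnel of all its trajectories. Qian and Fang \cite{QF} take this view for the geometrically periodic system
\begin{equation}\label{eq:gp}
\dot x\in X(\phi,x),\qquad \dot\phi\in\Omega(x),\qquad (\phi,x)\in\mathcal S^1\times D,
\end{equation}
and ask when the funnel settles on a set-valued periodic pattern. Building on contraction analysis \cite{LS,FS}, their criteria assume a Finsler--Lyapunov function that decreases in every tangent direction outside a given funnel. This excludes systems with several attracting patterns, and systems that stretch along the boundary of a pattern. It leaves open what a \emph{typical} uncertain system does.

For single-valued systems the answer depends on the dimension. Generic flows on orientable compact surfaces have finitely many recurrent pieces, all hyperbolic \cite{Peixoto}. Already for $C^2$ surface maps, infinitely many sinks coexist for locally generic systems \cite{Newhouse}.

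For set-valued systems the two-dimensional theory is also well developed. Davydov \cite{Davydov} proved that generic control systems on orientable compact surfaces are structurally stable, and Homburg and Young \cite{HY} studied the bifurcations of bounded-noise equations on surfaces. In higher dimensions, the results known to us are of two kinds. The first concerns continuous dependence of control sets \cite{CK}, of minimal invariant sets \cite{LRR} and of stationary measures \cite{ZH}. These results give neither finiteness of all recurrent classes nor a rate for reachable sets. The second kind assumes regularity. Kourliouros \emph{et al.} \cite{KLRTTT} prove persistence of a minimal invariant set of a noisy map when its boundary is smooth and normally hyperbolic for an associated boundary map; a boundary system for differential inclusions is studied in \cite{KLR}.

We show that finiteness and hyperbolicity are typical in every dimension. The contributions are the following.
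\begin{enumerate}
\item On a flat torus, an open and dense set of inclusions has finitely many chain classes, persistently so, and a generic funnel converges exponentially to one of finitely many contracting patterns (Theorem~\ref{th:main}). This holds in $C^s$, $2\le s<3$, for one field with a ball of uncertainty, and in every $C^k$ for families of fields.
\item We give a contraction criterion that tests one covector along the boundary of a pattern, and needs no smoothness of that boundary (Lemma~\ref{le:contr}).
\item For these systems and generic initial sets, a uniform finite-horizon approximation of reachable sets keeps its order of accuracy for all time (Corollary~\ref{co:all}).
\end{enumerate}

The main difficulty is that small recurrent classes and neutral boundary orbits may occur at all scales, so that a perturbation which removes one can create another. We remove them all at once. The radius of the uncertainty is made to increase with the recurrent set itself, and we take the greatest self-consistent recurrent set. Near a neutral orbit, a layer of thickness $w$ becomes recurrent at a cost of order $w^2$ in the radius, while adding that layer raises the radius by much more than $w^2$. Maximality therefore rules out such orbits. The classical ingredients are Conley's chain relation \cite{Conley}, Tarski's fixed point theorem \cite{Tarski}, the selection argument of Pliss \cite{Pliss}, and the interior sphere property of reachable sets \cite{CF}, which we reprove in a quantitative form.

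Section II contains the definitions and the main theorem. Section III derives contraction and persistence from a condition on boundary extremals. Section IV constructs systems that satisfy this condition. Section V returns to geometrically periodic systems, and Section VI concludes.

\section{Funnels, Patterns and Chain Classes}

Let $Q$ be a flat torus, the product of $N\ge1$ circles of length at least $2\pi$. We write $\B$ for the closed unit ball of $\R^N$, $B(y,r)$ for a closed ball in $Q$, and $\comp(Q)$ for the complete space of nonempty compact subsets of $Q$ with the Hausdorff metric $d_H$.

A \emph{system} is a nonempty compact set $\F\subset C^1(Q,\R^N)$. It generates the inclusion
\begin{equation}\label{eq:inc}
\dot z\in F(z):=\co\{f(z):f\in\F\}.
\end{equation}
The velocity sets of systems $\F'$, $\G$ are denoted by $F'$, $G$. Unless stated otherwise, systems are compared in the Hausdorff metric induced by the $C^1$ norm. We also put $\|F-F'\|=\sup_z d_H(F(z),F'(z))$. A system is \emph{solid} if every $F(z)$ has nonempty interior. For a positive function $\rho$, let
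\[
\F_\rho=\{f+\rho e: f\in\F,\ e\in\B\},
\]
which generates $\dot z\in F(z)+\rho(z)\B$. The reversed system is $-\F$. Throughout, $L\ge1$ bounds $|Df|$ for all fields of the systems under discussion.

Let $R_tK$ be the set reached at time $t$ from $K\in\comp(Q)$; primes refer to a second system. By Filippov's theorems \cite{AC}, the solutions of \eqref{eq:inc} are those of $\dot z=f_t(z)$ for measurable controls $t\mapsto f_t\in\overline{\co}\,\F$, and
\begin{equation}\label{eq:fil}
d_H(R_tK,R'_tK')\le e^{Lt}\big(d_H(K,K')+t\|F-F'\|\big).
\end{equation}
A fixed control acts by homeomorphisms. Hence a solution that starts in $\Int K$ lies in $\Int R_tK$ at time $t$.

\begin{Definition}[Pattern]
A set $M\in\comp(Q)$ is a \emph{pattern} if $R_tM=M$ for all $t\ge0$. It is \emph{contracting} if there are an integer $T\ge1$ and $r>0$ such that $d_H(R_TK,R_TK')\le\frac12d_H(K,K')$ for all $K,K'$ within $d_H$-distance $r$ of $M$.
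\end{Definition}

\begin{Definition}[Chain class]
A $\delta$-solution is a solution of $\dot z\in F(z)+\delta\B$. Write $y\ch y'$ if, for every $\delta>0$, some $\delta$-solution of duration at least $1$ goes from $y$ to $y'$. The \emph{recurrent set} is $\{y:y\ch y\}$. Its equivalence classes under $y\ch y'\ch y$ are the \emph{(chain) classes}. For a class $C$ and any $x\in C$, put
\[
M^+(C)=\{y:x\ch y\},\qquad M^-(C)=\{y:y\ch x\}.
\]
\end{Definition}

\begin{Lemma}\label{le:basic}
For every system $\F$ the following hold.
\begin{enumerate}[i)]
\item The relation $\ch$ is transitive. If $\|F_l-F\|\to0$, $y_l\ch y_l'$ for $\F_l$, and $(y_l,y_l')\to(y,y')$, then $y\ch y'$ for $\F$. In particular, the recurrent set, the classes and the sets $M^\pm(C)$ are compact.
\item Every connected subset of the recurrent set lies in one class. So does the $\alpha$- or $\omega$-limit set of a solution.
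\item $M^+(C)$ is a pattern, and $C\subset R_tC$ for all $t\ge0$.
\item Let $\F$ be solid and $M$ a pattern. Then $M=\cl\Int M$. For $y\in\Int M$ and each small $\tau>0$, a fixed neighborhood of $y$ lies in $R'_\tau K$ for all $\F'$ near $\F$ and all $K$ near $M$.
\end{enumerate}
\end{Lemma}

\begin{pf}
By adding affine corrections on the first and last unit intervals, the endpoints of a $\delta$-solution of duration at least $1$ can be moved by $d$, at the price of increasing $\delta$ by $2(1+L)d$. This proves i) and the assertion on limit sets. It also shows that any two recurrent points at distance less than $\delta/(4+4L)$ are joined by a $\delta$-solution of duration at least $1$, which proves the rest of ii).

The set $M^+(C)$ is forward invariant. Let $x\in C$ and $y\in M^+(C)$. Inserting loops at $x$, choose $1/l$-solutions from $x$ to $y$ of duration at least $t+1$. Their final pieces of length $t$ subconverge to a solution from some $y_0\in M^+(C)$ to $y$. If $y\in C$, then also $y_0\in C$. This proves iii).

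For iv), let $y\in M$ and $v+2b\B\subset F(y)$ with $b>0$. By convexity, $v+b\B\subset F'(y')$ for $\F'$ near $\F$ and $y'$ near $y$. Thus $y+\tau(v+b\B)\subset M$ for small $\tau$. If $y\in\Int M$, then $y-\tau v\in M$, so $K$ has a point within $b\tau/2$ of $y-\tau v$. From that point, straight solutions reach all of $B(y,b\tau/2)$ at time $\tau$.
\end{pf}

When the classes are $C_1,\dots,C_m$, we write $M_i^\pm=M^\pm(C_i)$ and
\[
M_I=\bigcup_{i\in I}M_i^+,\qquad I(K)=\{i:K\cap M_i^-\ne\emptyset\}.
\]
By Lemma~\ref{le:basic}~ii), $I(K)$ is nonempty. We call $K$ \emph{generic} if it meets $\Int M_i^-$ for every $i\in I(K)$. For a solid system, the generic sets are open and dense in $\comp(Q)$, because $M_i^-=\cl\Int M_i^-$. A singleton is generic unless it lies in the nowhere dense set $\bigcup_i\partial M_i^-$.

\begin{Definition}[Morse--Smale system]\label{def:ms}
A solid system is \emph{simple} if:
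\begin{enumerate}[i)]
\item it has finitely many classes $C_1,\dots,C_m$, each with nonempty interior, and each point of $\Int M_i^-$ can be steered to each point of $\Int M_i^+$ in every sufficiently large time;
\item every $M_I$, $I\ne\emptyset$, is a contracting pattern, and so is every nonempty union of the $M_i^-$ for the reversed system;
\item for every generic $K$, $d_H(R_tK,M_{I(K)})\to0$ exponentially as $t\to\infty$.
\end{enumerate}
A system is \emph{Morse--Smale} if it has a neighborhood of simple systems on which, for a suitable numbering, $m$ and the relations $C_i\ch C_j$ are constant, and the $M_i^\pm$ are Lipschitz functions of the system with respect to $\|F-F'\|$.
\end{Definition}

\begin{Theorem}[Generic finiteness and contraction]\label{th:main}
Let $N\ge1$ be arbitrary and $2\le s<3$.
\begin{enumerate}[i)]
\item Fix a constant $\rho>0$. The inclusion $\dot z\in f(z)+\rho\B$ is Morse--Smale for an open and dense set of $f\in C^s(Q,\R^N)$. Every $f\in C^s$ is brought into this set on multiplication by a scalar function arbitrarily $C^s$-close to $1$.
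\item Fix a nonempty compact $\F\subset C^2(Q,\R^N)$. Then $\F_\rho$ is Morse--Smale for an open and dense set of positive functions $\rho\in C^s(Q)$.
\item For $1\le k\le\infty$, the Morse--Smale systems are open and dense among the nonempty compact subsets of $C^k(Q,\R^N)$, with the Hausdorff topology induced by $C^k$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Since $C_i=M_i^+\cap M_i^-$, a simple system is exactly controllable on each $\Int C_i$. Finiteness concerns all classes, including those of saddle and repelling type. Unlike minimal invariant sets, these have no a priori lower bound on their size. The name Morse--Smale is used by analogy: we claim neither a topological conjugacy nor smoothness of the boundaries.
\end{Remark}

\section{Contraction and Persistence Analysis}

An \emph{extremal} of $\F$ is a solution $\dot z=f_t(z)$ together with a covector $p(t)\ne0$ such that
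\[
\dot p=-Df_t(z)^{\top}p,\qquad p\cdot f_t(z)=\max_{f\in\F}p\cdot f(z)\quad\text{a.e.}
\]
It is \emph{complete} if it is defined on $\R$. We put $\nu=p/|p|$ and note that $|\dot p|\le L|p|$. We use the Pontryagin maximum principle and the compactness of relaxed controls \cite{Warga,Vinter}. The latter gives the following fact: if $\F_l\to\F$, then extremals of $\F_l$ with $|p(0)|=1$ subconverge, locally uniformly, to an extremal of $\F$.

\begin{Definition}[Normal attraction]
A pattern $M$ is \emph{normally attracting} if $\inf_{t\le0}|p(t)|=0$ for every complete extremal with $z(\R)\subset\partial M$.
\end{Definition}

\begin{Lemma}[Contraction criterion]\label{le:contr}
Let $M$ be a normally attracting pattern of a solid system $\G$. There is an integer $T$ such that, for each small $r>0$ and all $\G'$ sufficiently near $\G$, the map $R'_T$ is a $\frac12$-contraction of $\{K:d_H(K,M)\le r\}$ into itself. Its fixed point $M'$ is a normally attracting pattern of $\G'$, and is a Lipschitz function of the velocity sets.
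\end{Lemma}

\begin{pf}
\emph{\textbf{Step 1:}} There is an integer $T$ such that every extremal on $[0,T]$ lying in $\partial M$ satisfies
\begin{equation}\label{eq:half}
|p(0)|<\tfrac12|p(T)|.
\end{equation}
Otherwise, take a counterexample for each $T$ and put $\beta(t)=t/\sqrt T-\log(|p(t)|/|p(0)|)$. This function is $(L+1)$-Lipschitz, with $\beta(0)=0$ and $\beta(T)\ge\sqrt T-\log2$. For large $T$, let $t_T$ be the first time at which $\beta=\sqrt T/2$. Both $t_T$ and $T-t_T$ tend to infinity, and $|p(t)|\ge e^{-(t_T-t)/\sqrt T}|p(t_T)|$ for $t\le t_T$. Shifting $t_T$ to $0$ and passing to a limit gives a complete extremal in $\partial M$ with $|p(t)|\ge|p(0)|$ for $t\le0$, a contradiction.

\emph{\textbf{Step 2:}} If $r$ is small, $\G'$ is near $\G$ and $d_H(K,M)\le3r$, then \eqref{eq:half} holds for every extremal of $\G'$ with $z(t)\in\partial R'_tK$ on $[0,T]$. Otherwise, a sequence of counterexamples converges to an extremal of $\G$ in $M$ that violates \eqref{eq:half}. Suppose that this limit has $z(t)\in\Int M$ for some $t>0$. Applying Lemma~\ref{le:basic}~iv) to the sets $R'_{t-\tau}K$, we find a fixed neighborhood of $z(t)$ inside the approximating sets $R'_tK$, which is impossible. So the limit lies in $\partial M$, contrary to Step 1.

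\emph{\textbf{Step 3:}} Let $K,K'$ be within $r$ of $M$, let $d=d_H(K,K')$ and $y\in R'_TK'$. The function
\[
h(u)=\dist\big(y,R'_T(K+u\B)\big),\qquad 0\le u\le d,
\]
is Lipschitz and $h(d)=0$. Let $u>0$ and $h(u)>0$, and take a solution from $K+u\B$ that ends at a point nearest to $y$. By the maximum principle it is an extremal, with $p(T)$ the unit vector pointing to $y$. It stays on $\partial R'_t(K+u\B)$, since otherwise its endpoint would be interior. So $|p(0)|<\frac12$. Move its initial point by at most $\tau$ into $K+(u-\tau)\B$ and keep the control. This gives $h(u-\tau)\le h(u)+\tau/2+o(\tau)$. Hence $h'\ge-\frac12$ a.e., and $h(0)\le d/2$. By symmetry, $d_H(R'_TK,R'_TK')\le d/2$.

For $\G'$ near $\G$ we have $d_H(R'_TM,M)\le r/4$. The ball is then invariant, and the fixed point $M'$ is within $r/2$ of $M$. For small $t$, the set $R'_tM'$ is also a fixed point in the ball, so $M'$ is a pattern. Step 2 with $K=M'$ shows that it is normally attracting. Lipschitz dependence follows from \eqref{eq:fil}.
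\end{pf}

Call a solid system $\G$ \emph{tame} if it has finitely many classes, each with nonempty interior, each $M_i^+$ is normally attracting for $\G$, and each $M_i^-$ is normally attracting for $-\G$. Say that $\G'$ \emph{dominates} $\G$ if, for some constant $\lambda>0$, we have $\lambda G(z)\subset\Int G'(z)$ for all $z$. This is an open condition on $\G'$.

\begin{Lemma}[Persistence]\label{le:pers}
If $\G$ is tame, then every system that is sufficiently near $\G$ and dominates it is Morse--Smale.
\end{Lemma}

\begin{pf}
Let $C_i$, $M_i^\pm$ belong to $\G$, and let $\G'$ dominate $\G$. By compactness, $\lambda(G(z)+2\delta\B)\subset G'(z)$ for some $\delta>0$ and all $z$. A $\delta$-solution of $\G$, run at any constant speed close to $\lambda$, therefore solves $\G'$. By repeating a loop in $C_i$ and adjusting the speed, we obtain:

$(\ast)$ under $\G'$, each point of $M_i^-$ can be steered to each point of $M_i^+$ in every sufficiently large time.

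\noindent In particular, $C_i$ lies in a class $C_i'$ of $\G'$. Let $W_i^\pm\supset M_i^\pm$ be the sets $M^\pm(C'_i)$ formed for $\G'$.

Choose $r$ small enough for Lemma~\ref{le:contr} to apply to all $M_i^\pm$, and smaller than the distance from each $M_i^+$ to each class not contained in it. By Lemma~\ref{le:basic}~i), if $\G'$ is near $\G$, then $d_H(W_i^\pm,M_i^\pm)\le r$, and every class of $\G'$ lies in the $r$-neighborhood of a single $C_i$. Thus $C'_i\ch C'_j$ for $\G'$ if and only if $C_i\ch C_j$ for $\G$, and the $C_i'$ are distinct. Being patterns, the $W_i^\pm$ are the fixed points of Lemma~\ref{le:contr}. So they are normally attracting and Lipschitz in $G'$.

Let $C'$ be any class of $\G'$, lying near $C_i$. Then $d_H(M_i^+\cup C',M_i^+)\le r$, and Lemma~\ref{le:basic}~iii) gives
\[
C'\subset R'_t(M_i^+\cup C')\longrightarrow W_i^+ .
\]
Likewise $C'\subset W_i^-$, so $C'=C'_i$. There are no other classes.

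Since $R'_tM_i^+\to W_i^+$, Lemma~\ref{le:basic}~iv) shows that each point of $\Int W_i^+$ is reached from $M_i^+$. Likewise each point of $\Int W_i^-$ reaches $M_i^-$. With $(\ast)$, this proves Definition~\ref{def:ms}~i).

A complete solution in the boundary of a union of sets $W_i^+$ visits one of them at arbitrarily negative times. It then lies in that set for all time, and so on its boundary. Hence such unions are normally attracting. The same holds for the $W_i^-$, and Lemma~\ref{le:contr} proves Definition~\ref{def:ms}~ii).

Finally, let $K$ be generic for $\G'$ and $W=\bigcup_{i\in I(K)}W_i^+$. Each point of $\Int W_i^+$, $i\in I(K)$, lies in $R'_tK$ for all large $t$, and these points are dense in $W$. Conversely, let $y=\lim z_l(t_l)$, where $z_l$ are solutions from $K$ and $t_l\to\infty$. The $z_l$ subconverge to a solution from $K$ whose $\omega$-limit set lies in some $C'_i$. Then $i\in I(K)$, and $y\in W_i^+$ by Lemma~\ref{le:basic}~i). So $R'_tK\to W$. The convergence is exponential because $W$ is contracting.

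All of this holds on an open set of systems $\G'$, which proves the lemma.
\end{pf}

\section{A Self-Consistent Radius of Uncertainty}

In this section $\F$ is compact in $C^2$. We first measure the cost of moving near an extremal. The \emph{excess} of a curve $y(t)$ over $\F_\rho$ is $\dist(\dot y,F(y))-\rho(y)$. The curve solves $\F_{\tilde\rho}$ exactly when its excess is at most $\tilde\rho(y)-\rho(y)$ a.e. Along an extremal, define the boxes
\[
P_t(w)=\{z(t)+\xi:\ |\nu(t)\cdot\xi|\le w,\ |\xi|^2\le w\}.
\]

\begin{Lemma}\label{le:tube}
Let $\rho\in C^2$ be positive. There is $A\ge1$, depending only on $C^2$ bounds for $\F$ and $\rho$ and on a lower bound for $\rho$, with the following properties along every complete extremal of $\F_\rho$. Steering refers to $\F_\rho$ and takes unit time.
\begin{enumerate}[i)]
\item For a locally Lipschitz scalar function $q$, the curve $z+q\nu/|p|$ has excess at most $\dot q/|p|+A(q^2+\dot q^2)/|p|^2$.
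\item If $\nu(t)\cdot\xi\le-A|\xi|^2$, then $z(t-1)$ can be steered to $z(t)+\xi$. If $\nu(t)\cdot\xi\ge A|\xi|^2$, then $z(t)+\xi$ can be steered to $z(t+1)$.
\item If $0<Aw\le h\le1/A$, then $z(t-1)+h\nu(t-1)$ can be steered to every point of $P_t(w)$, and every point of $P_t(w)$ can be steered to $z(t+1)-h\nu(t+1)$.
\end{enumerate}
\end{Lemma}

\begin{pf}
By the maximum condition, the extremal uses a field $g_t=f_t+\rho\,\nu(t)$ with $f_t\in\overline{\co}\,\F$. For $y=z+\zeta$ we have $\dot y-f_t(y)=\rho(y)\nu+v$, where $v=\dot\zeta-g_t(y)+g_t(z)$. Now
\[
|\rho\nu+v|\le\rho+\nu\cdot v+\frac{|v|^2}{2\rho},\qquad
p\cdot\big(\dot\zeta-Dg_t(z)\zeta\big)=\frac{d}{dt}(p\cdot\zeta).
\]
By Taylor's formula, the excess of $y$ is at most
\begin{equation}\label{eq:master}
\frac1{|p|}\frac{d}{dt}(p\cdot\zeta)+c_0\big(|\zeta|^2+|\dot\zeta|^2\big).
\end{equation}
For $\zeta=q\nu/|p|$ we have $p\cdot\zeta=q$ and $|\dot\zeta|\le(|\dot q|+L|q|)/|p|$. This proves i).

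Let $\Phi$ be the transition matrix of $Dg_t(z(t))$ and let $t_1=t_0+1$. Join $z(t_0)+\xi_0$ to $z(t_1)+\xi_1$ by taking
\[
\zeta(\tau)=(t_1-\tau)\Phi(\tau,t_0)\xi_0+(\tau-t_0)\Phi(\tau,t_1)\xi_1 .
\]
Since $p(\tau)\cdot\Phi(\tau,t_i)\xi_i$ is constant, \eqref{eq:master} is at most
\[
\frac{p(t_1)\cdot\xi_1-p(t_0)\cdot\xi_0}{|p(\tau)|}+c_1\big(|\xi_0|^2+|\xi_1|^2\big).
\]
In both cases of ii), this is at most $(c_1-e^{-L}A)|\xi|^2$. In both cases of iii), it is at most $e^Lw-e^{-L}h+c_1(w+h^2)$. These bounds are nonpositive once $A\ge e^L(e^L+2c_1)$.
\end{pf}

Fix a positive $\rho_0\in C^2(Q)$ and numbers $\eta>0$ and $2\le s<\sigma<3$. Fix a smooth $\chi\ge0$ on $\R^N$, supported in $2\B$, with $\chi\ge1$ on $\B$. Put $\ell_j=2^{-j}$. For a closed set $Y\subset Q$, define
\begin{equation}\label{eq:psi}
Y^{[j]}=\{y:B(y,\ell_j^2)\subset Y\},\qquad
\Psi_Y(z)=\sum_{j\ge1}\ell_j^{\,\sigma-N}\int_{Y^{[j]}}\chi\Big(\frac{z-y}{\ell_j}\Big)\,dy .
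\end{equation}
The derivatives of order $i$ of the $j$th term are $O(\ell_j^{\sigma-i})$, so its $C^s$ norm is $O(\ell_j^{\sigma-s})$. Hence
\begin{equation}\label{eq:bound}
\sup_Y\|\Psi_Y\|_{C^s}<\infty .
\end{equation}
The function $\Psi_Y$ increases with $Y$. If $Y_l\downarrow Y$, then $Y_l^{[j]}\downarrow Y^{[j]}$ for each $j$, so $\Psi_{Y_l}\to\Psi_Y$ uniformly.

For $\delta\ge0$, let $\mathcal T_\delta(Y)$ be the recurrent set of $\F_{\rho_0+\delta+\eta\Psi_Y}$. This is a monotone map on the complete lattice of closed subsets of $Q$. By Tarski's theorem \cite{Tarski}, it has a greatest fixed point $Z_\delta$, and
\begin{equation}\label{eq:max}
Y\subset\mathcal T_\delta(Y)\ \Longrightarrow\ Y\subset Z_\delta .
\end{equation}
The sets $Z_\delta$ increase with $\delta$. Moreover,
\begin{equation}\label{eq:right}
\bigcap_{\delta>0}Z_\delta=Z_0 .
\end{equation}
Indeed, if $Y$ denotes the intersection, then $\delta+\eta\Psi_{Z_\delta}\to\eta\Psi_Y$ uniformly. Lemma~\ref{le:basic}~i) gives $Y\subset\mathcal T_0(Y)$, and \eqref{eq:max} applies. We put
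\[
\rho_*=\rho_0+\eta\Psi_{Z_0},
\]
so that $Z_0$ is the recurrent set of $\F_{\rho_*}$.

\begin{Theorem}\label{th:tame}
For every nonempty compact $\F\subset C^2(Q,\R^N)$, every positive $\rho_0\in C^2(Q)$, and all $\eta>0$ and $2<\sigma<3$, the system $\F_{\rho_*}$ is tame.
\end{Theorem}

\begin{pf}
There are four steps. Step 1 estimates the radius gained by adding a thin lens to $Z_0$. Step 2 finds a periodic extremal near any thin class. Step 3 thickens that extremal and proves finiteness. Step 4 proves normal attraction. We take $L$ and $A$ valid for all radii $\rho_*+a$ with constant $|a|\le\frac12\min\rho_*$.

\emph{\textbf{Step 1:}} Given an extremal, a time $t$, a number $b\in\{0,2\}$ and a scale $\ell=\ell_j\le1/(24\sqrt A)$, define the lens
\[
\Lambda=\Big\{z(t)+\xi:\ |\nu(t)\cdot\xi-b\ell^2|\le\frac{\ell^2}4,\ \ |\xi|\le\frac{\ell}{4\sqrt A}\Big\}.
\]
It contains a cylinder of height $\ell^2/2$ and radius $\ell/(8\sqrt A)$, so its volume is at least a constant times $\ell^{N+1}$. Let $\hat\Lambda$ be its closed $\ell^2$-neighborhood. The points $z(t)+\xi$ of $\hat\Lambda$ satisfy
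\begin{equation}\label{eq:hat}
A|\xi|^2\le\tfrac14\ell^2,\qquad|\nu(t)\cdot\xi-b\ell^2|\le\tfrac54\ell^2,
\end{equation}
and so $\hat\Lambda\subset P_t(4\ell^2)$.

Call the lens \emph{new} if no ball of radius $\ell^2$ centered in $\Lambda$ is contained in $Z_0$. If it is new and $Y\supset Z_0\cup\hat\Lambda$ is closed, then $\Lambda\subset Y^{[j]}\setminus Z_0^{[j]}$. The $j$th term of \eqref{eq:psi} then gives
\begin{equation}\label{eq:gain}
\eta(\Psi_Y-\Psi_{Z_0})\ge c_2\,\ell^{\sigma+1}\quad\text{on }B(z(t),\ell/2),
\end{equation}
where $c_2>0$ depends only on $\eta$, $A$ and $N$.

Put $A'=e^{L+1}A$ and $\Gamma=1+A(A'^2+1)$. Because $\sigma+1<4$, we can fix $\theta\in(0,1)$ so small that
\begin{equation}\label{eq:theta}
\ell\le\frac1{24\sqrt A},\qquad c_2\,\ell^{\sigma+1}\ge\Gamma w^2,\qquad A'w\le\min\Big\{\frac\ell2,\frac1A\Big\}
\end{equation}
whenever $0<w\le\theta$ and $w/(16A')<\ell^2\le w/4$.

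\emph{\textbf{Step 2:}} Suppose that $\F_{\rho_*}$ has infinitely many classes, or a class with empty interior. The classes are disjoint, so for every $r>0$ some class $C_r$ contains no ball of radius $r$. Let $r<1$ and $Lr<\frac12\min\rho_*$.

As $\epsilon\downarrow0$, the class $C^\epsilon$ of $\F_{\rho_*+\epsilon}$ containing $C_r$ decreases to $C_r$. Fix $\epsilon\in(0,r]$ such that $C^\epsilon$ contains no ball of radius $r$ and lies in the $r$-neighborhood of $C_r$. Through a point of $C_r$ there is a periodic solution of $\F_{\rho_*+\epsilon/2}$. It lies in $C^\epsilon$; let $T$ be its period. By compactness, there is a smallest $a\in[-\frac12\min\rho_*,\epsilon/2]$ for which $\F_{\rho_*+a}$ has a $T$-periodic solution $z$ in $C^\epsilon$.

The translates of $z$ by vectors of length at most $(\epsilon-a)/L$ solve $\F_{\rho_*+\epsilon}$. By Lemma~\ref{le:basic}~ii), they lie in $C^\epsilon$. This has two consequences. First, $(\epsilon-a)/L<r$, so $a>-\frac12\min\rho_*$. Second, $C^\epsilon$ contains a neighborhood of $z$. Thus $(z,a)$ is a strong local minimizer of the problem, free of state constraints,
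\[
\text{minimize } a\quad\text{subject to}\quad\dot z=f_t(z)+(\rho_*(z)+a)e(t),\quad\dot a=0,\quad z(0)=z(T),
\]
with controls $f_t\in\overline{\co}\,\F$ and $e(t)\in\B$. The maximum principle gives an adjoint $p$ for $z$ with $p(0)=p(T)$. The multiplier of the cost equals $\int_0^Tp\cdot e\,dt$, so $p=0$ would make all multipliers vanish. Hence $(z,p)$ is a $T$-periodic extremal of $\F_{\rho_*+a}$. We shift time and normalize so that $\min|p|=|p(0)|=1$.

\emph{\textbf{Step 3:}} Put
\[
w(t)=\frac\theta{|p(t)|},\qquad Y=Z_0\cup\cl\bigcup_tP_t(w(t)),\qquad\delta=r+256\,\Gamma r^2,
\]
and $\tilde\rho=\rho_0+\delta+\eta\Psi_Y$. Note that $\tilde\rho\ge\rho_*+\delta\ge\rho_*+a$. For each $t$, choose the dyadic scale $\ell$ with $w(t)/16<\ell^2\le w(t)/4$. We claim that
\begin{equation}\label{eq:budget}
\tilde\rho\ge\rho_*+a+\Gamma w(t)^2\quad\text{on }B(z(t),\ell/2).
\end{equation}
If $\ell^2<r$, then $w(t)<16r$, and the claim follows from the choice of $\delta$.

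If $\ell^2\ge r$, take the lens with $b=0$, for which $\hat\Lambda\subset Y$. Suppose that $B(y,\ell^2)\subset Z_0$ for some $y\in\Lambda$. This ball lies in one class of $\F_{\rho_*}$. By \eqref{eq:hat} and Lemma~\ref{le:tube}~ii), the system $\F_{\rho_*+a}$ steers $z(t-1)$ to $y-\ell^2\nu(t)$, and steers $y+\ell^2\nu(t)$ to $z(t+1)$. Hence the ball lies in $C^\epsilon$, which contains no ball of radius $r$. So the lens is new, and \eqref{eq:budget} follows from \eqref{eq:gain} and \eqref{eq:theta}.

Now consider curves $z+q\nu/|p|$ with $|q|\le A'\theta$ and $0\le\dot q\le\theta\min w$. They stay within $A'w\le\ell/2$ of $z$. By Lemma~\ref{le:tube}~i), their excess over $\F_{\rho_*+a}$ is at most $\Gamma w^2$. By \eqref{eq:budget}, they solve $\F_{\tilde\rho}$. Letting $q$ rise from $-A'\theta$ to $A'\theta$ over many periods, we see that $\F_{\tilde\rho}$ steers
\[
z(t+1)-A'w(t+1)\nu(t+1)\quad\text{to}\quad z(t-1)+A'w(t-1)\nu(t-1).
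\]
Since $Aw(t)\le A'w(t\pm1)\le1/A$, Lemma~\ref{le:tube}~iii) closes this path through any point of $P_t(w(t))$. All these points are therefore recurrent for $\F_{\tilde\rho}$, and so are the points of $Z_0$. Thus $Y\subset\mathcal T_\delta(Y)$, and \eqref{eq:max} gives
\[
B(x_r,\theta)\subset P_0(\theta)\subset Z_\delta,\qquad\text{where }x_r=z(0),\quad\dist(x_r,C_r)\le r .
\]

The number $\theta$ does not depend on $r$. Let $r\to0$ along a sequence with $x_r\to x$. Then $\delta\to0$, and \eqref{eq:right} gives $B(x,\theta)\subset Z_0$. This ball lies in one class, and it meets $C_r$ for small $r$ in the sequence. So $C_r\supset B(x,\theta)$, a contradiction. There are therefore finitely many classes, each with nonempty interior.

\emph{\textbf{Step 4:}} Let $M=M_i^+$. Every class is contained in $M$ or disjoint from it. By Step 3, we may decrease $\theta$ so that every point of $Z_0$ within $\sqrt\theta$ of $M$ belongs to $M$.

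Suppose that a complete extremal of $\F_{\rho_*}$ in $\partial M$ has $\inf_{t\le0}|p(t)|>0$. Choose $t_l\le-l$ with $|p(t_l)|\le(1+1/l)\inf_{t\le-l}|p(t)|$, shift $t_l$ to $0$, and pass to a limit. We obtain a complete extremal in $\partial M$, again denoted $(z,p)$, with $|p(t)|\ge|p(0)|=1$ for $t\le0$. It lies in an $\alpha$-limit set, and so in a single class $C$. For $t\le0$, define
\[
\frac1{q(t)}=\frac1\theta+\int_t^0\frac{d\tau}{|p(\tau)|},\qquad w=\frac q{|p|},\qquad y=z+w\nu .
\]
Then $w\le\theta$, $\dot q/|p|=w^2$ and $|\dot w|\le(L+1)w$. Also $\liminf_{t\to-\infty}w(t)=0$: if the integral diverges then $q\to0$, and otherwise $|p|$ is unbounded.

For each $t\le0$, let $\Lambda_t$ be the lens with $b=2$ and dyadic scale $w(t)/(16A')<\ell^2\le w(t)/(4A')$. By \eqref{eq:hat} and Lemma~\ref{le:tube}~ii), every point of $\hat\Lambda_t$ can be steered to $z(t+1)\in\partial M$. So $\hat\Lambda_t$ is disjoint from $\Int M$. It also lies within $\sqrt\theta$ of $M$, so $\hat\Lambda_t\cap Z_0\subset M$. Hence $\hat\Lambda_t\cap Z_0$ contains no ball, and $\Lambda_t$ is new.

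Put $Y=Z_0\cup\cl\bigcup_{t\le0}\hat\Lambda_t$ and $\tilde\rho=\rho_0+\eta\Psi_Y$. By Lemma~\ref{le:tube}~i), the excess of $y$ over $\F_{\rho_*}$ is at most $(1+2A)w^2\le\Gamma w^2$. By \eqref{eq:gain} and \eqref{eq:theta}, $y$ solves $\F_{\tilde\rho}$. Its $\alpha$-limit set meets $C$, so $C\ch y(t)$ for $\F_{\tilde\rho}$ and all $t\le0$. Since $4A\ell^2\le w(t-1)\le1/A$, Lemma~\ref{le:tube}~iii) steers $y(t-1)$ to every point of $\hat\Lambda_t$. These points can be steered to $z(t+1)\in C$, so they are recurrent for $\F_{\tilde\rho}$. Thus $Y\subset\mathcal T_0(Y)$, and \eqref{eq:max} gives $Y\subset Z_0$. This contradicts the fact that the lenses are new.

Hence $M_i^+$ is normally attracting. Replacing $\F$ by $-\F$ changes neither the maps $\mathcal T_\delta$ nor $\rho_*$, so the same argument applies to $M_i^-$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}]
The Morse--Smale property is open among $C^1$ systems by definition, so only density needs proof. By \eqref{eq:bound}, $\|\rho_*-\rho_0\|_{C^s}=O(\eta)$.

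For ii), let $\rho_0$ be the given radius. The system $\F_{\rho_*+\delta}$ dominates the tame system $\F_{\rho_*}$. By Lemma~\ref{le:pers}, it is Morse--Smale for small $\delta>0$.

For i), take $\F=\{f\}$, $\rho_0=\rho$ and $\kappa=\rho/\rho_*$. The system $\G=\{\kappa f\}_\rho$ equals $\kappa\F_{\rho_*}$, a time change of $\F_{\rho_*}$. It has the same classes and the same sets $M_i^\pm$. Consider a complete extremal of $\G$ in $\partial M_i^+$. By Lemma~\ref{le:tube}~ii) applied to $\G$, the set $M_i^+$ contains a ball with outer normal $\nu(t)$ at $z(t)$. The curve $z$ never enters the interior of that ball, so $p\cdot\dot z=0$ a.e. The term containing $\nabla\kappa$ therefore drops out of the adjoint equation, and after the time change we have an extremal of $\F_{\rho_*}$. The same holds for $M_i^-$, so $\G$ is tame. The system $\{\kappa f/(1+\delta)\}_\rho$ dominates $\G$ with $\lambda=1/(1+\delta)$, and Lemma~\ref{le:pers} applies.

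For iii), we may assume that $\F$ is a finite set of smooth fields. Take $\rho_0$ to be a small constant. Fix smooth maps $S:Q\to\R^N$ and $V:Q\to\R$ with $S(\xi)=\xi$ and $V(\xi)=|\xi|^2$ near $0$, and $V>0$ away from $0$. For $x\in Q$, put
\[
\rho^x(z)=\rho_*(x)+\nabla\rho_*(x)\cdot S(z-x)-c_3\eta\,V(z-x).
\]
By \eqref{eq:bound}, there is $c_3$, independent of $\eta$, such that $\rho^x(z)<\rho_*(z)$ for all $z\ne x$. For every finite $k$ we have $\|\rho^x-\rho_0\|_{C^k}=O(\eta)$, uniformly in $x$. For small $\eta$, the functions $\rho^x$ are positive, and the compact family
\[
\G=\{f+\rho^xe:\ f\in\F,\ x\in Q,\ e\in\B\}
\]
is $C^\infty$-close to $\F_{\rho_0}$. It has the same velocity sets as $\F_{\rho_*}$. The control of an extremal of $\G$ is a barycenter of members of $\G$, and the maximum condition forces $x=z(t)$ and $e=\nu(t)$ in that barycenter. Since $\rho^x$ and $\rho_*$ have the same value and gradient at $x$, every extremal of $\G$ is an extremal of $\F_{\rho_*}$. The same holds for the reversed systems. So $\G$ is tame, and $\G_\delta$ is Morse--Smale for every small constant $\delta>0$.
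\end{pf}

\begin{Remark}
The restriction $s<3$ comes only from \eqref{eq:theta}. A lens of thickness $\ell^2$ occupies a fraction of order $\ell$ of a ball of radius $\ell$, in every dimension. It therefore gains $\ell^{\sigma+1}$ and costs $\ell^4$. We do not know whether parts i) and ii) of Theorem~\ref{th:main} hold in all dimensions for $s\ge3$.
\end{Remark}

\section{Application in Geometrically Periodic Systems}

Let $D\subset\R^n$ be a closed ball, $Q_0=\mathcal S^1\times D$ and $z=(\phi,x)$. Suppose that the velocity sets of \eqref{eq:gp} are generated by a compact family of $C^k$ fields near $Q_0$. After a cutoff, we may regard these fields as defined on a torus $Q\supset Q_0$ of dimension $n+1$.

\begin{Assumption}\label{as:trap}
All velocities on $Q_0$ have $\dot\phi>0$, and all velocities on $\partial Q_0$ point strictly inward.
\end{Assumption}

This assumption is open. By Theorem~\ref{th:main}~iii), the next corollary applies to an open and dense subset of the $C^k$ families that satisfy it. The approximating systems are uncertain in all $n+1$ directions, and need not keep the product form of \eqref{eq:gp}.

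\begin{Corollary}[Periodic patterns]
A Morse--Smale system satisfying Assumption~\ref{as:trap} has a finite list of contracting patterns in $Q_0$ with the following properties. The sections $M(\phi)=\{x:(\phi,x)\in M\}$ of each form a $2\pi$-periodic funnel of the phase-based system, in which $\phi$ replaces time. For every generic $K\subset Q_0$, the set $R_tK$ converges exponentially in $d_H$ to the graph of one of these funnels.
\end{Corollary}

\begin{pf}
The set $Q_0$ is forward invariant, so $M_{I(K)}\subset Q_0$ for generic $K\subset Q_0$. Take these patterns. Every solution starting in a pattern stays in it, and every point of a pattern has an infinite backward solution in it. As $\dot\phi$ is bounded below, the set reached at phase $\phi'\ge\phi$ from $M(\phi)$ is exactly $M(\phi')$. The remaining claims are Definition~\ref{def:ms}~ii) and iii).
\end{pf}

\begin{Corollary}[Approximation for all time]\label{co:all}
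Let $K$ be generic for a Morse--Smale system. There are $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every sequence in $\comp(Q)$ with $d_H(K_0,K)\le\varepsilon$ and $d_H(K_{j+1},R_1K_j)\le\varepsilon$ satisfies
\[
d_H(K_j,R_jK)\le c\,\varepsilon\qquad\text{for all }j\ge0 .
\]
\end{Corollary}

\begin{pf}
Let $T$ and $r$ be the contraction constants of $M_{I(K)}$, and choose $j_0$ such that $d_H(R_jK,M_{I(K)})\le r/2$ for $j\ge j_0$. Put $e_j=d_H(K_j,R_jK)$. By \eqref{eq:fil}, there is $c'$ such that $e_j\le c'\varepsilon$ for $j\le j_0+T$, and $e_{j+T}\le e_j/2+c'\varepsilon$ whenever $j\ge j_0$ and $e_j\le r/2$. Induction gives $e_j\le2c'\varepsilon$, provided $2c'\varepsilon\le r/2$.
\end{pf}

\begin{Remark}
For a set-valued limit, \cite[Theorem 3]{QF} bounds the infinite-horizon averaging error by a constant. Suppose that an averaged inclusion approximates the slow reachable sets within $O(\varepsilon)$ over one unit of slow time, uniformly in the initial state and phase. If this inclusion is Morse--Smale and the initial set is generic, Corollary~\ref{co:all} shows that the error remains $O(\varepsilon)$ for all time.
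\end{Remark}

\section{Conclusion}

On flat tori of every dimension, and in the topologies of Theorem~\ref{th:main}, a typical differential inclusion has finitely many chain classes, and its generic funnels converge exponentially to finitely many contracting patterns. Local contraction of set-valued patterns is thus a generic property, whatever the nominal dynamics. Three questions are not settled here: i) density in $C^s$ for $s\ge3$ in all dimensions, with one field and a fixed ball; ii) genericity within classes of systems whose uncertainty acts in only some directions; and iii) the extension to hybrid systems with impacts.

\end{document}
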